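# A Lower Bound on Critical Clauses for 3-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work we study how far the number of critical clauses of a 3-CNF formula can be reduced, and how well it can be exploited. A clause is critical under a satisfying assignment if it has exactly one true literal. Ghosh and Misra gave a randomized algorithm (DEL) that succeeds with probability at least $(2/3)^c$ when some solution has $c$ critical clauses.

We first ask how small $c$ can be made by a good translation into 3-CNF, with any number of auxiliary variables and clauses. For $k$-CNF formulas with $m$ clauses and $k\ge16$, we show that the worst-case answer is $\Theta(m\log^2k)$. The lower bound is unconditional. We then use the matching construction to exclude running time $2^{o(\sqrt c)}\,\mathrm{poly}(n)$, with an effective $o(\cdot)$, unless Clique has a (randomized) fixed-parameter algorithm. Finally, for uniquely satisfiable formulas with one critical clause per variable, we place the worst-case success probability of Ghosh and Misra's combined algorithm between $1.406^{-n}$ and $\mathrm{poly}(n)\,1.385^{-n}$.

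## 1 Introduction

Satisfiability of formulas in conjunctive normal form (CNF) remains NP-complete when every clause has at most three literals, because long clauses can be split with the help of auxiliary variables [10]. Several algorithms for this problem, 3-SAT, are analyzed through the *critical* clauses of a solution, that is, the clauses in which it makes exactly one literal true.

We quote running times for $n$ variables up to polynomial factors. The algorithm PPZ of Paturi, Pudlák and Zane [19] runs in time $1.588^n$, and it benefits from critical clauses. Its successor PPSZ [18] first derives more of them, and takes time $1.308^n$ on uniquely satisfiable formulas. Hertli [8] improved this by treating separately the formulas with one critical clause per variable. Jiang and Cai [9] proved the bound $1.30704^n$ for PPSZ on all formulas. In October 2026 two preprints [2, 17] gave algorithms with running time $2^{o(n)}$, refuting the Exponential Time Hypothesis (ETH).

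Lower bounds therefore need other assumptions. One is the Satisfiability Hypothesis [14], which excludes time $2^{N^{1-\epsilon}}$ for formulas of size $N$. Another is $\mathrm{FPT}\ne\mathrm{W}[1]$, used by Molter [15] and by Kundu et al. [13]. The latter show that, under this assumption, finding a solution of a 3-CNF with at most $w$ ones has no deterministic algorithm that is effectively subexponential in $w$.

Ghosh and Misra [6] observed that having *few* critical clauses is also an advantage. Their algorithm DEL succeeds with probability at least $(2/3)^c$ if some solution has $c$ critical clauses. In this work we give limits on three ways of improving their results: rewriting the formula so that $c$ becomes smaller, using another algorithm, and sharpening the analysis of their combination of DEL with PPZ.

Let us fix notation. A clause is a set of literals on distinct variables, and a formula is a set of clauses. We write $[k]=\{1,\dots,k\}$. Logarithms and entropies are in base 2. For a solution $\alpha$, let $c(\alpha)$ be the number of critical clauses, and let $c_3(\alpha)$ count those with three literals. A critical clause *belongs* to the variable of its true literal. As in [6], $T_{av}(\alpha)$ is $c(\alpha)$ divided by the number of variables to which some critical clause belongs.

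A 3-CNF $\psi(y,z)$ *encodes* $\phi(y)$ if the solutions of $\phi$ are exactly the assignments to $y$ that extend to solutions of $\psi$. The *cost* of $\psi$ is the least $c$ such that every solution of $\phi$ has an extension $\alpha$ with $c(\alpha)\le c$. We place no limit on the size of $\psi$ or on the time needed to construct it.

Algorithm DEL removes a uniformly random literal from each three-literal clause and solves the resulting 2-CNF in polynomial time [1]. A solution $\alpha$ *survives* if it satisfies this 2-CNF, which happens with probability exactly $(2/3)^{c_3(\alpha)}$. The combined algorithm DEL-PPZ processes the variables in random order. In each round it runs DEL on a copy of the current formula, and stops if this gives a solution. Otherwise it sets the next variable, by a unit clause on that variable if there is one and by a fair coin if not. After the last round it returns the assignment if it is a solution.

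To motivate the main result, consider the clause $y_1\vee\dots\vee y_k$ with exactly one $y_i$ true. The textbook encoding splits it into a chain of $k-2$ clauses, all of which are then critical. For an arbitrary encoding, DEL itself gives a lower bound. Choose a solution $\alpha_i$ extending each unit vector. Solutions of a 2-CNF are closed under coordinatewise majority, and the majority of three distinct unit vectors is zero. So at most two of the $\alpha_i$ survive together, and the cost is at least $\log_{3/2}(k/2)$. This is the pruning argument familiar from Hansel's lemma [7] and from perfect hashing [11]. We know of no better previous bound. Work on lower bounds for CNF encodings, such as [5, 12], counts all clauses or variables, which does not control the critical ones.

Our results are as follows.

1. The optimal cost of a clause of length $k\ge16$ is $\Theta(\log^2k)$. For $m$ such clauses on disjoint variables it is $\Theta(m\log^2k)$, and no $k$-CNF with $m$ clauses needs more (Theorem 1). This is the main result.
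2. The exponent $c$ in the running time of DEL cannot be replaced by an effective $o(\sqrt c)$ unless W[1] has (randomized) fixed-parameter algorithms. This holds even for $T_{av}\le1+\epsilon$, the range emphasized in [6] (Theorem 2). The Satisfiability Hypothesis directly excludes the larger exponent $c^{1-\epsilon}$, but it is a different assumption.
3. On uniquely satisfiable formulas with $T_{av}=1$, the base $1.5$ given in [6] for DEL-PPZ can be lowered to $1.406$, but not below $1.385$ (Theorem 3). So this algorithm does not overtake the PPSZ bound there, as [6] had suggested it would.

Our encoding is a decoder circuit in which few gates are active. Such circuits are classical in energy complexity, where Kasim-Zade proved quadratic upper bounds (see the account in [3]), and we do not claim the idea as new. The lower bound uses autarkies, introduced by Monien and Speckenmeyer [16]. Its new ingredient is to record where the common part of $s$ random solutions fails to be an autarky, and to sum the entropy of this record over all scales $s$.

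**Organization.** Section 2 describes the encoding and two applications of it. Section 3 proves the lower bounds and ends with the statements of the theorems. Section 4 contains concluding remarks.

## 2 Window encoding

In this section we construct a formula that looks up an $r$-bit address in a table and has only $O(r^2)$ critical clauses. It recognizes each substring of the address from the two substrings that are one bit shorter.

> **Algorithm 1:** $\mathrm{WIN}(b,\lambda)$
>
> **Input:** variables $b=(b_1,\dots,b_r)$ with $r\ge2$, and a table $\lambda$ that maps each $u\in\{0,1\}^r$ to a constant or to a literal on some other variable.
>
> 1. Let $W(i,1)=b_i$ and $W(i,0)=\neg b_i$ for $i\in[r]$.
> 2. For $1<\ell<r$, $i\in[r-\ell+1]$ and $u\in\{0,1\}^\ell$, let $W(i,u)$ be a new variable.
> 3. For $u\in\{0,1\}^r$, let $W(1,u)=\lambda(u)$.
> 4. For $2\le\ell\le r$, $i\in[r-\ell+1]$ and $u\in\{0,1\}^\ell$, output
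> $$C(i,u)=\neg W(i,u_1\cdots u_{\ell-1})\vee\neg W(i+1,u_2\cdots u_\ell)\vee W(i,u).$$
> Omit the clause if its last term is the constant 1, and omit the last term if it is the constant 0.

We call the two terms that are negated in $C(i,u)$ its *premises*. The number of clauses is at most $\sum_{\ell=2}^r(r-\ell+1)2^\ell<2^{r+2}$.

Suppose that a solution gives $b$ the value $v$. By induction on $\ell$, every $W(i,v_i\cdots v_{i+\ell-1})$ is true. In particular $\lambda(v)$ is true.

Conversely, suppose that $\lambda(v)$ is true under some assignment to the variables of the table. Define the *canonical extension* by setting $b=v$ and making a new variable $W(i,u)$ true exactly when $u=v_i\cdots v_{i+|u|-1}$. Fix $i$ and $\ell$, and put $w=v_i\cdots v_{i+\ell-1}$. There are three cases for the clause $C(i,u)$.

- If $u=w$, both premises are true and so is $W(i,u)$.
- If $u$ differs from $w$ only in the first bit, or only in the last bit, exactly one premise is false.
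- For every other $u$ both premises are false, so the clause has two true literals.

All clauses are therefore satisfied. Each of the $\binom r2$ pairs $(i,\ell)$ contributes at most three critical clauses, and exactly three if $\ell<r$. Hence the canonical extension $\alpha$ satisfies

$$3\binom r2-3\le c(\alpha)\le3\binom r2. \tag{1}$$

We also need that at most one critical clause belongs to each new variable $W(i,u)$. If the variable is true, the only candidate is $C(i,u)$. If it is false, it must be a premise of a clause whose other premise is true. As the first premise, this requires that $u$ be wrong exactly in its first bit. As the second premise, it requires that $u$ be wrong exactly in its last bit. These cases exclude each other because $|u|\ge2$, and in each case $v$ determines the clause.

For the first application, let $\phi$ be a $k$-CNF with $m$ nonempty clauses, where $k\ge4$, and let $r=\lceil\log k\rceil$. Replace each clause by $\mathrm{WIN}(b,\lambda)$, with fresh variables $b$ and a table $\lambda$ that maps onto the literals of the clause. The result encodes $\phi$ and has at most $8km$ clauses. By (1),

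$$\text{cost}\le3m\binom{\lceil\log k\rceil}{2}. \tag{2}$$

For the second application we start from the standard binary encoding of Clique, also used in [15]. Let $G$ be a graph on the vertex set $\{0,1\}^h$, where $h\ge2$, and let $\kappa\ge2$. Take $\kappa$ blocks of $h$ variables. For each pair of blocks, apply Algorithm 1 to their concatenation, so that $r=2h$, with $\lambda(vv')=1$ if $vv'$ is an edge and $\lambda(vv')=0$ otherwise. Let $\psi_G$ be the conjunction of these $P=\binom\kappa2$ formulas, each with its own new variables.

The formula $\psi_G$ has $O(\kappa^24^h)$ clauses, and it is satisfiable if and only if $G$ has a clique of size $\kappa$. For the canonical solution $\alpha$ of a clique, (1) gives

$$\tfrac32P(r-2)(r+1)\le c(\alpha)\le3\kappa^2h^2. \tag{3}$$

The block variables occur only in clauses with $\ell=2$, and exactly $2(r-1)P$ critical clauses belong to them. All other critical clauses belong to distinct variables. Therefore

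$$T_{av}(\alpha)\le\frac{c(\alpha)}{c(\alpha)-2(r-1)P}=1+O(1/h). \tag{4}$$

## 3 Analysis of the lower bounds

In this section we first show that (2) is optimal up to a constant factor. We then turn to running times.

**Samples and signatures.** Let $k\ge16$, and let $\psi$ be any 3-CNF encoding of

$$\Phi_{m,k}=\bigwedge_{j=1}^m(y_{j,1}\vee\dots\vee y_{j,k}).$$

For each $a\in[k]^m$, fix any solution $\alpha_a$ of $\psi$ in which $y_{j,i}=1$ exactly when $i=a_j$. For a three-literal clause $C$ of $\psi$, let $p_C$ be the probability that $C$ is critical under $\alpha_a$ for a uniformly random $a$. The average of $c_3(\alpha_a)$ is then $\bar c=\sum_Cp_C$.

Let $s\ge2$. A *sample* is a sequence $A=(a^1,\dots,a^s)$ of elements of $[k]^m$. Let $\sigma_A$ be the partial assignment that gives each variable on which $\alpha_{a^1},\dots,\alpha_{a^s}$ all agree their common value, and leaves the other variables unassigned. We say that $A$ *breaks* a clause if $\sigma_A$ makes at least one of its literals false and none of them true.

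Let $C$ be a broken clause. Every sampled solution satisfies $C$ through an unassigned literal. If there were only one unassigned literal, all these solutions would make it true, and $\sigma_A$ would assign it. So $C$ has exactly three literals: a literal $L_1$ that is false under $\sigma_A$, and two unassigned literals $L_2,L_3$. Some sampled solution makes $L_2$ false, and under it $L_3$ is the only true literal. The same holds with $L_2$ and $L_3$ interchanged. We conclude:

> $(*)$ A broken clause is critical under two of the sampled solutions, with different true literals.

This is the step that uses width three.

For each three-literal clause $C$, let $X_C(A)$ be its false literal if $A$ breaks $C$, and let $X_C(A)=\bot$ otherwise. The *signature* of $A$ is $\Sigma_s(A)=(X_C(A))_C$. We will bound its entropy from both sides, for a uniformly random sample $A$.

**The signature nearly determines the sample.** Let $A$ and $A'$ have the same signature, and let $a$ be an entry of $A$. Let $\alpha'$ be obtained from $\alpha_a$ by overwriting it with $\sigma_{A'}$ wherever $\sigma_{A'}$ is defined. We claim that $\alpha'$ satisfies every clause $C$ of $\psi$.

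- If $\sigma_{A'}$ makes a literal of $C$ true, then $\alpha'$ satisfies $C$.
- If $\sigma_{A'}$ assigns no variable of $C$, then $\alpha'$ agrees with $\alpha_a$ on $C$.
- Otherwise $A'$ breaks $C$, and the only literal of $C$ that $\sigma_{A'}$ assigns is $X_C(A')=X_C(A)$. This literal is false under $\sigma_A$, and hence under $\alpha_a$. Again $\alpha'$ agrees with $\alpha_a$ on $C$.

This proves the claim.

Call $(a^1_j,\dots,a^s_j)$ the $j$th *row* of $A$, and let $B_j(A)$ be the set of its entries. Suppose that $|B_j(A')|\ge2$. Then $\sigma_{A'}$ sets $y_{j,i}=0$ for every $i\notin B_j(A')$, and leaves the other $y_{j,i}$ unassigned. If $a_j\notin B_j(A')$, the solution $\alpha'$ would make all of $y_{j,1},\dots,y_{j,k}$ false. This is impossible, because $\psi$ encodes $\Phi_{m,k}$. Thus

$$\Sigma_s(A)=\Sigma_s(A')\ \text{ and }\ |B_j(A')|\ge2\quad\Longrightarrow\quad B_j(A)\subseteq B_j(A'). \tag{5}$$

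Now fix a signature and an index $j$. If some sample with this signature has a nonconstant $j$th row, then (5) leaves at most $s^s$ possible $j$th rows. If none has, there are at most $k$ possible $j$th rows. So at most $\max\{s^s,k\}^m\le(s^sk)^m$ samples share a signature. Since $H(A)=sm\log k$ and the signature is a function of $A$,

$$H(\Sigma_s)=H(A)-H(A\mid\Sigma_s)\ge m\,(s\log k-s\log s-\log k). \tag{6}$$

**A clause contributes mainly at one scale.** Fix a three-literal clause $C$. Write $p_C=p_1+p_2+p_3$, according to which of its literals is the true one. The entries of $A$ are independent, so $(*)$ and a union bound give

$$q:=\Pr[X_C\ne\bot]\le s(s-1)(p_1p_2+p_1p_3+p_2p_3)\le\frac{(sp_C)^2}{3}. \tag{7}$$

The variable $X_C$ takes at most three values other than $\bot$, and $-(1-q)\log(1-q)\le q\log e$. For $q>0$ this gives $H(X_C)\le q\log(3e/q)$. Using $\ln x\le(4/e)x^{1/4}$ and (7), we obtain

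$$H(X_C)\le\frac{4(3e)^{1/4}}{e\ln2}\,q^{3/4}\le3.6\,q^{3/4}\le2(sp_C)^{3/2}.$$

If $q=0$ the entropy is zero, and in all cases $H(X_C)\le2$. By subadditivity of entropy,

$$H(\Sigma_s)\le2\sum_C\min\{1,(sp_C)^{3/2}\}. \tag{8}$$

We now divide by $s$ and sum over $s=2^t$. For a clause with $p_C>0$, put $x_t=2^tp_C$. Then

$$\sum_{t\ge1}2^{-t}\min\{1,x_t^{3/2}\}=p_C\sum_{t\ge1}\min\{x_t^{-1},x_t^{1/2}\}\le p_C\Big(2+\frac1{1-2^{-1/2}}\Big)\le5.5\,p_C.$$

The two geometric series come from the terms with $x_t\ge1$ and with $x_t<1$, respectively. Together with (8), this gives

$$\sum_{t\ge1}2^{-t}H(\Sigma_{2^t})\le11\,\bar c. \tag{9}$$

Let $d=\lfloor\log k\rfloor$. We keep the terms of (9) with $t\le d$ and apply (6):

$$11\,\bar c\ \ge\ m\sum_{t=1}^d\big((1-2^{-t})\,d-t\big)\ \ge\ m\Big(d^2-d-\frac{d(d+1)}2\Big)=\frac{m\,d(d-3)}2. \tag{10}$$

**Arbitrary algorithms.** Fix $\epsilon>0$ and a computable, nondecreasing, unbounded function $\iota$ from the positive integers to the positive integers. Suppose that an algorithm takes a 3-CNF $\psi$ and an integer $c$, and runs in time $2^{\sqrt c/\iota(c)}|\psi|^{O(1)}$. Suppose that it rejects unsatisfiable formulas, and accepts those having a solution with $c(\alpha)\le c$ and $T_{av}(\alpha)\le1+\epsilon$.

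Given an $N$-vertex graph and $\kappa\ge2$, add isolated vertices to obtain a graph $G$ with $2^h=O_\epsilon(N)$ vertices, where $h$ is large enough that the bound (4) is at most $1+\epsilon$. Run the algorithm on $\psi_G$ with $c=3\kappa^2h^2$. By (3) and (4), it decides whether there is a clique of size $\kappa$.

Let $x_\kappa$ be the least integer with $\iota(x_\kappa)\ge2\kappa$; it is computable from $\kappa$. If $c\ge x_\kappa$, then $\sqrt c/\iota(c)\le h$. Otherwise $\sqrt c/\iota(c)\le\sqrt{x_\kappa}$. The total running time is therefore at most

$$\big(2^h+2^{\sqrt{x_\kappa}}\big)(\kappa N)^{O(1)}. \tag{11}$$

This is a fixed-parameter algorithm for Clique, which is W[1]-complete [4].

**The combined algorithm.** Let $\phi$ be a 3-CNF on $n$ variables with a unique solution $\alpha$ and exactly one critical clause per variable. Draw all random choices of DEL-PPZ in advance, and let the run continue even after DEL succeeds. For $0\le i\le n$, let $E_i$ be the event that the first $i$ variables receive their values in $\alpha$ and, if $i<n$, that $\alpha$ survives the deletion in round $i+1$. By uniqueness, the iteration succeeds exactly when some $E_i$ occurs.

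Fix the order $\pi$. Let $g_i$ be the number of the first $i$ variables that are not forced by a unit clause when the run follows $\alpha$. Let $e_i$ be the number of three-literal critical clauses that contain none of the first $i$ variables. Then

$$\Pr[E_i\mid\pi]=2^{-g_i}(2/3)^{e_i}. \tag{12}$$

As in [18], generate $\pi$ by giving the variables independent uniform times in $[0,1]$. Let $i$ be the number of times below $p=0.274$. A variable with time $t$ is forced by its critical clause with probability at least $t^2$. Hence $\mathbb E[g_i]\le(p-p^3/3)n$, and also $\mathbb E[e_i]\le(1-p)^3n$. By (12) and Jensen's inequality, the success probability $\tau(\phi)$ satisfies

$$\tau(\phi)\ge2^{-\left(p-p^3/3+(1-p)^3\log(3/2)\right)n}\ge2^{-0.4911n}\ge1.406^{-n}. \tag{13}$$

For the other direction, let $3$ divide $n$, and split the variables into triples. Let $\phi_n$ contain, on each triple, the three clauses with one positive and two negative literals. Add all three-literal clauses on the $n$ variables that have at least two positive literals. The added clauses forbid two zeros, and the clauses on the triples forbid a single zero. So $1^n$ is the unique solution. No added clause is critical, so each variable has exactly one critical clause.

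For $\phi_n$, the right side of (12) is a product over the triples. A triple with $0,1,2$ or $3$ members among the first $i$ variables contributes $8/27$, $1/2$, $1/4$ or $1/4$, respectively. If each variable were instead left out of this set independently with probability $x=1-i/n$, a triple would contribute on average

$$f(x)=\frac14+\frac34x^2-\frac{19}{27}x^3\le f\Big(\frac{27}{38}\Big)=\frac{2173}{5776}<1.385^{-3}.$$

The independently chosen set has size exactly $i$ with probability at least $1/(n+1)$, since $i$ is the mode of its size. Conditioned on that size, it is uniform. Hence $\Pr[E_i]\le(n+1)f(x)^{n/3}$, and summing over $i$ gives

$$\tau(\phi_n)\le(n+1)^2\,1.385^{-n}. \tag{14}$$

We can now collect our results. The first statement is (10).

**Lemma 1.** *Let $k\ge16$ and $d=\lfloor\log k\rfloor$, and let $\psi$ be a 3-CNF encoding of $\Phi_{m,k}$. For each of the $k^m$ assignments with one true variable in every clause of $\Phi_{m,k}$, choose any extension $\alpha$ satisfying $\psi$. Then the average of $c_3(\alpha)$ is at least $m\,d(d-3)/22$.*

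Choosing the extensions that minimize $c_3$, and using (2), we obtain the main result.

**Theorem 1.** *Let $k\ge16$, $m\ge1$ and $d=\lfloor\log k\rfloor$. Every $k$-CNF with $m$ nonempty clauses has a 3-CNF encoding with at most $8km$ clauses and cost at most $3m\binom{\lceil\log k\rceil}2$. Every 3-CNF encoding of $\Phi_{m,k}$, of any size, has cost at least $m\,d(d-3)/22$, even if only three-literal critical clauses are counted. In particular, for every such encoding there is a solution of $\Phi_{m,k}$ each of whose extensions survives DEL with probability at most $k^{-\Omega(m\log k)}$.*

The next statement follows from (11).

**Theorem 2.** *Let $\epsilon>0$, and let $\iota$ be computable, nondecreasing and unbounded, with positive integer values. Suppose that an algorithm, given $\psi$ and $c$, distinguishes in time $2^{\sqrt c/\iota(c)}|\psi|^{O(1)}$ between unsatisfiable 3-CNF formulas and those having a solution with $c(\alpha)\le c$ and $T_{av}(\alpha)\le1+\epsilon$. If the algorithm is deterministic, then $\mathrm{FPT}=\mathrm W[1]$. If it is randomized with bounded error, then every problem in $\mathrm W[1]$ has a bounded-error fixed-parameter algorithm.*

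The last statement combines (13) and (14).

**Theorem 3.** *On every uniquely satisfiable 3-CNF with $n$ variables and $T_{av}=1$, one iteration of DEL-PPZ succeeds with probability at least $1.406^{-n}$. For every $n$ divisible by $3$, there is such a formula on which it succeeds with probability at most $(n+1)^2\,1.385^{-n}$.*

## 4 Concluding remarks

The square in Theorem 1 is special to width three. To encode a clause of length $2^r$ in 4-CNF, take a complete binary tree of depth $r$, similar to the selection trees of [13]. Give each internal node two variables $t,t'$, and let both terms of a leaf be the corresponding literal. Add two unit clauses for the root. For each internal node add $\neg t\vee\neg t'\vee L\vee L'$, for every term $L$ of its left child and every term $L'$ of its right child. If both variables of a node are true, so are both terms of some child, so this encodes the clause. Making true exactly the variables on a path to a true leaf leaves at most $4r+2$ critical clauses.

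The last assertion of Theorem 1 concerns the survival of individual solutions, which is what the analysis in [6] measures. It does not bound the probability that at least one of many extensions survives.

The proof of Lemma 1 uses only that the solutions $\alpha_a$ exist and that no solution falsifies a clause of $\Phi_{m,k}$. It therefore applies equally to encodings of "exactly one of $k$". So the square root in Theorem 2 cannot be removed by a cheaper gadget of this kind for selecting a vertex. Other reductions are not excluded, and we leave open whether $\mathrm{FPT}\ne\mathrm W[1]$ rules out a larger exponent than $\sqrt c$. Finally, (1) shows that every Boolean function of $r$ variables has an encoding of cost $O(r^2)$. We do not know whether almost all functions require this much.
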